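# OPTIMAL RATIOS FOR THE PACKING PROBLEM WITH CERTIFIED BLOCK SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang [TCS 2004] asked whether the general packing problem with $M$ constraints can be approximated within a ratio smaller than the ratio $c$ of its block solver, and conjectured that the limit is $(c+1)/2$. We settle the question for *certified* block solvers, whose answers are optimal after an unknown perturbation of the prices by factors in $[1,\kappa]$. Here $c$ is the ratio that this property guarantees, and algorithms output convex combinations of the answers. For the usual block problem the optimal ratio is $c-(c-1)/M$. For the least-squares block problem, with both ratios measured before squaring, it is $(c+1)/2$ for every $M\ge2$. We give algorithms within $1+\varepsilon$ of these ratios, and matching examples. For fixed $\varepsilon$ and fixed $\kappa>1$, the optimal numbers of calls are $\Theta(M)$ and $\Theta(\sqrt M)$, respectively, even with randomization. Hence, on general convex sets, the bound of about $M^{1/3}$ calls for exact least-squares solvers does not survive any fixed adversarial perturbation.

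## 1. Introduction

Let $B$ be a nonempty compact convex set, and let $f:B\to\mathbb R_+^M$ have $M\ge2$ continuous convex components. With $\lambda(x)=\max_m f_m(x)$, the *packing problem* is

$$(P)\qquad \lambda^*=\min\{\lambda(x)\mid x\in B\}.$$

We assume $\lambda^*>0$. We write $e$ for the all-ones vector and $P=\{p\ge0\mid e^Tp=1\}$ for the set of price vectors.

Decomposition methods access $B$ through a block solver. Given $p\in P$, the solver $ABS(p,t,c)$ minimizes $p^Tf(x)$ within a factor $c(1+t)$. Jansen and Zhang [10] obtain $\lambda(x)\le c(1+\varepsilon)\lambda^*$ with $t=\varepsilon/6$. Zhang [15] shows that a weaker solver, with $t$ larger by a constant factor, gives the same ratio in the same order of iterations. That paper ends by conjecturing that a ratio $c'<c$ is possible, with lower bound $(c+1)/2$.

Some assumption on the solver is needed for this. If $B=[1,c]$ and $f(x)=xe$, a $c$-approximate solver may always answer $x=c$. We study solvers whose error can be attributed to the prices. For $q\in\{1,2\}$, consider the block problem

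$$\min_{x\in B}\Big(\sum_m p_mf_m(x)^q\Big)^{1/q}.\tag{1}$$

The case $q=1$ is the usual one. The case $q=2$ is weighted least squares, or equivalently the usual block problem for the constraints $f_m^2$. Given $\kappa\ge1$, a *certified block solver* does the following:

$$CBS_q(p,\kappa):\quad\text{return a minimizer }\hat x\text{ of }\sum_m r_mp_mf_m(x)^q\text{ over }B,\text{ for some }r\in[1,\kappa]^M.$$

The solver chooses $r$, may change it in every call, and need not disclose it. This adapts the certified algorithms of Makarychev and Makarychev [11] (see also [2]) to block problems. The best ratio for (1) that the definition guarantees is

$$c_1=\kappa\quad(q=1),\qquad c_2=\frac{\kappa+1}{2\sqrt\kappa}\quad(q=2).$$

A *coordination algorithm* knows $M$ and $\kappa$ and chooses prices adaptively, possibly at random. It may evaluate $f$ on the convex hull of the answers, and it outputs a point of that hull. Without further knowledge of $B$ no other output is safe, since the hull could be all of $B$. The algorithms of [10, 15] have this form. We count calls to the solver and assume exact real arithmetic.

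**Related results:** Logarithmic potentials for $(P)$ go back to [9, 14]. Müller, Radke and Vygen [12] and Blankenburg [3] give faster algorithms for weak block solvers, again with ratio $c(1+\varepsilon)$. The constant $c_2^2$ is the classical Kantorovich bound for least squares with wrong weights; see Tukey [13].

For $q=2$ and accurate solvers, the width reduction of Christiano et al. [6] lowers the number of calls from about $\sqrt M$ to about $M^{1/3}$. It was developed for flows and extended to regression in [5, 7]. Adil, Jiang and Kyng [1] retain this bound when the algorithm itself updates the weights lazily, with relative error $O(\varepsilon)$. They also discuss the difficulty of combining width reduction with general errors in the weights. In these works $B$ is an affine space.

**Our contribution:** Put

$$R_1=c_1-\frac{c_1-1}{M},\qquad R_2=\frac{c_2+1}{2},\qquad \tau=\frac{\kappa-1}{\kappa+1}.$$

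We prove the following for coordination algorithms and $\varepsilon\in(0,1]$.

1. With $CBS_1$, the ratio $(1+\varepsilon)R_1$ is achieved in $O(M\varepsilon^{-2}\ln(2/\varepsilon))$ calls. No ratio below $R_1$ can be guaranteed, and the ratio $(1+\varepsilon)R_1$ needs $M/(1+\varepsilon)$ calls.
2. With $CBS_2$, the ratio $(1+\varepsilon)R_2$ is achieved in $O(\varepsilon^{-5/2}((M\ln M)^{1/3}+\tau\sqrt M))$ calls. No ratio below $R_2$ can be guaranteed.
3. With $CBS_2$, every constant ratio needs $\Omega(M^{1/3}+\tau\sqrt M)$ calls. This holds for randomized algorithms, with $B$ a simplex, even if $r$ is disclosed.

For $\kappa>1$ we have $(c_q+1)/2\le R_q<c_q$. Both parts of Zhang's conjecture therefore hold for certified solvers. The conjectured value is exact for $q=1$ and $M=2$, and for $q=2$ and all $M$. (If the case $q=2$ is measured in the squared constraints, the two ratios become $c_2^2$ and $R_2^2<(c_2^2+1)/2$.) To our knowledge, no ratio below $c_q$ was known for these solvers.

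Results 2 and 3 also determine how weak a least-squares solver can be before it costs additional iterations. Up to a logarithmic factor, the threshold is $\kappa-1\approx M^{-1/6}$.

**Applications:** An exact solver becomes a certified one if its prices are rounded or outdated within a factor $\kappa$. A certified algorithm for a minimum-weight set problem is a $CBS_1$ for the corresponding congestion problem, in which $B$ is the convex hull of the incidence vectors and $f_m(x)$ is $x_m$ divided by a capacity.

Our results give the weakest such solver that still yields a $(1+\varepsilon)$-approximation. Solving $R_q=1+\varepsilon$ gives

$$\kappa=1+\frac{\varepsilon M}{M-1}\quad(q=1),\qquad \kappa=\big(\sqrt{1+\varepsilon}+\sqrt\varepsilon\big)^4\quad(q=2).$$

Every smaller $\kappa$ suffices, and no larger one does.

Section 2 collects basic properties of certified solvers. Sections 3 and 4 treat $q=1$ and $q=2$, each with an algorithm, its analysis and the lower bounds.

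## 2. Certified block solvers

We write $\|y\|_p=(\sum_m p_my_m^2)^{1/2}$ for the Euclidean norm weighted by $p$. Both lemmas of this section are standard.

**Lemma 1.** *Let $v\ge0$, let $\hat x$ minimize $\sum_m v_mf_m(x)^q$ over $B$, and put $y=f(\hat x)$. Suppose $z\ge f(x)$ for some $x\in B$. If $q=1$, then $v^T(y-z)\le0$. If $q=2$, then $\sum_m v_my_m(y_m-z_m)\le0$, or equivalently*

$$\sum_m v_mz_m^2\ \ge\ \sum_m v_my_m^2+\sum_m v_m(z_m-y_m)^2.\tag{2}$$

*Proof.* The case $q=1$ is immediate. For $s\in[0,1]$, convexity gives $0\le f((1-s)\hat x+sx)\le(1-s)y+sz$. So for $q=2$ the function $\sum_m v_m((1-s)y_m+sz_m)^2$ is smallest at $s=0$, and its derivative there is nonnegative. ∎

In particular, Lemma 1 applies to $z=\lambda^*e$.

**Lemma 2.** *Every answer of $CBS_q(p,\kappa)$ solves (1) within the factor $c_q$. For no $M\ge2$ can this factor be lowered.*

*Proof.* For $q=1$ the bound follows from $p_m\le r_mp_m\le\kappa p_m$. For $q=2$, let $r\in[1,\kappa]$ and $a,b\in\mathbb R$. We have $rab\le r^2a^2/(\kappa+1)+(\kappa+1)b^2/4$ and $r(\kappa+1-r)\ge\kappa$. Hence

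$$ra(a-b)\ge\frac{\kappa}{\kappa+1}\,(a^2-c_2^2b^2).$$

Apply this to each coordinate and sum with weights $p_m$. Lemma 1 then gives $\|f(\hat x)\|_p\le c_2\|f(x)\|_p$ for all $x\in B$.

For tightness, let $B=\{x\in\mathbb R^2_+\mid x_1+x_2=2\}$, $f_1=x_1$ and $f_2=x_2$, with all other constraints and prices zero. Take $p=(\kappa,1)/(\kappa+1)$ and $r=(1,\kappa)$, so that the two perturbed prices are equal. For $q=1$, compare the valid answer $(2,0)$ with $(0,2)$. For $q=2$, compare the valid answer $(1,1)$ with $(2,2\kappa)/(\kappa+1)$. ∎

## 3. Approximation algorithm $\mathcal C$

In this section $q=1$. The algorithm uses two increasing functions,

$$H(a)=\min\Big\{a,\frac{a+\kappa-1}{\kappa}\Big\}\quad(a\ge0),\qquad \varphi(w)=\frac{w}{\kappa-(\kappa-1)w}\quad(0\le w\le1).$$

The function $H$ discounts overloads by the factor $\kappa$. We first pack the discounted loads almost perfectly, using a logarithmic potential in the spirit of [9, 14]. We then keep at most $M$ answers and change their weights by $\varphi$. The gain over the ratio $\kappa$ comes from this last step.

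**Algorithm $\mathcal C(f,B,\varepsilon,\kappa)$:**

1. Set $\eta:=\varepsilon/8$, $N:=\lceil M\eta^{-2}\ln\eta^{-1}\rceil$ and $S:=0\in\mathbb R^M$.
2. For $j=1,\dots,N$:
   - find $\theta>\max_mS_m$ with $\sum_m(\theta-S_m)^{-1}=1$, and set $p_m:=(\theta-S_m)^{-1}$;
   - set $x^j:=CBS_1(p,\kappa)$ and $y^j:=f(x^j)$;
   - find $\beta>0$ with $\sum_mp_mH(y_m^j/\beta)=1$;
   - set $u^j_m:=H(y^j_m/\beta)$ for all $m$, and $S:=S+\eta u^j$.
3. Find an optimal vertex $w$ of $\max\{\sum_jw_j\mid\sum_jw_ju^j\le e,\ w\ge0\}$.
4. Output $x:=\sum_j\varphi(w_j)x^j\big/\sum_j\varphi(w_j)$.

In both scalar equations the left side decreases continuously and strictly from $\infty$ to $0$. For the second one this uses $p>0$ and $y^j\ne0$. Thus $\theta$ and $\beta$ are well defined. The linear program is bounded because every $u^j$ is nonnegative and nonzero.

### 3.1 Analysis of algorithm $\mathcal C$

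We first show that $\beta$ can stand in for the unknown $\lambda^*$.

**Lemma 3.** *For all $j$ and $m$, $H(y^j_m/\lambda^*)\le u^j_m$.*

*Proof.* For $r\in[1,\kappa]$,

$$r(a-1)\ge\min\{a-1,\kappa(a-1)\}=\kappa(H(a)-1).$$

Lemma 1 gives $\sum_mr_mp_m(y^j_m/\lambda^*-1)\le0$. Hence $\sum_mp_mH(y^j_m/\lambda^*)\le1$, and so $\beta\le\lambda^*$. ∎

**Lemma 4.** $\frac1N\sum_ju^j\le(1+4\eta)e$.

*Proof.* Define

$$\Psi(S)=\min_{\theta>\max_m S_m}\Big(\theta-\sum_m\ln(\theta-S_m)\Big).$$

The minimizer is the $\theta$ of the algorithm. Keeping this $\theta$ and using $p^Tu^j=1$, we get

$$\Psi(S+\eta u^j)-\Psi(S)\le-\sum_m\ln(1-\eta p_mu^j_m)\le\frac{\eta}{1-\eta}.$$

Now let $S$ be the final vector and $\theta$ its minimizer. We have $S\ge0$, $\Psi(0)=M-M\ln M$ and $\ln a\le\eta a-1+\ln\eta^{-1}$. Therefore

$$\frac{N\eta}{1-\eta}\ge\Psi(S)-\Psi(0)\ge\theta-M-M\ln\frac\theta M\ge(1-\eta)\theta-M\ln\eta^{-1}.$$

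By the choice of $N$, and since $\eta\le1/8$,

$$\frac{S_m}{N\eta}\le\frac1{(1-\eta)^2}+\frac\eta{1-\eta}\le1+4\eta.\qquad∎$$

**Theorem 5.** *For $\varepsilon\in(0,1]$, algorithm $\mathcal C$ makes $O(M\varepsilon^{-2}\ln(2/\varepsilon))$ calls to $CBS_1(p,\kappa)$ and delivers $x$ with $\lambda(x)\le(1+\varepsilon)R_1\lambda^*$.*

*Proof.* Each $u^j$ has weighted mean $1$, so it has an entry of at least $1$. Hence $w_j\le1$. Fix $j$ and $m$, and put $a=y^j_m/\lambda^*$. By Lemma 3, $w_jH(a)\le w_ju^j_m\le1$. We claim that

$$\varphi(w_j)\,a\le w_jH(a).\tag{3}$$

If $a\le1$, then $H(a)=a$ and $\varphi(w_j)\le w_j$. If $a>1$, then

$$a=\kappa H(a)-(\kappa-1)\le\big(\kappa-(\kappa-1)w_j\big)H(a).$$

This proves (3). Summing over $j$ gives $\sum_j\varphi(w_j)y^j\le\lambda^*e$. By convexity of $f$, it follows that $\lambda(x)\le\lambda^*/\sum_j\varphi(w_j)$.

Put $\omega=\sum_jw_j$. Lemma 4 gives $\omega\ge1/(1+4\eta)$. The vertex $w$ has at most $M$ nonzero entries, and $\varphi$ is convex with $\varphi(0)=0$. Jensen's inequality therefore gives $\sum_j\varphi(w_j)\ge M\varphi(\omega/M)$. Consequently

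$$\frac{\lambda(x)}{\lambda^*}\le\frac\kappa\omega-\frac{\kappa-1}M\le R_1+4\eta\kappa\le(1+\varepsilon)R_1,$$

where the last step uses $\kappa\le2R_1$. ∎

### 3.2 Lower bound

One example shows that both the ratio and the dependence on $M$ are optimal.

**Theorem 6.** *For all $M\ge2$ and $\kappa\ge1$ there are a linear instance and a solver $CBS_1(p,\kappa)$ such that every convex combination $x$ of $N$ answers satisfies*

$$\lambda(x)\ge\frac{M}{\min\{N,M\}}\,R_1\lambda^*.$$

*Proof.* Let $a=1+\kappa(M-1)=MR_1$, and let $e_1,\dots,e_M$ be the unit vectors. Take $B=\operatorname{conv}\{e,ae_1,\dots,ae_M\}$ and $f(x)=x$. Since $a\ge M$, we have $\lambda^*=1$.

Given $p$, the solver picks an index $i$ of smallest price. It sets $r_i=1$ and $r_m=\kappa$ for $m\ne i$, and returns $ae_i$. This vertex has perturbed cost $ap_i$. The other vertices have costs $a\kappa p_m\ge ap_i$ and $p_i+\kappa\sum_{m\ne i}p_m\ge ap_i$, so the answer is valid.

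A convex combination of $N$ answers has coordinate sum $a$ and at most $\min\{N,M\}$ nonzero coordinates. ∎

## 4. Fast approximation algorithm $\mathcal Q$ for least-squares solvers

In this section $q=2$. The algorithm follows the width reduction scheme of [5, 6]. An answer with one very large load is discarded, and the weight of that constraint is raised. All other answers are averaged. The additional ingredient is Lemma 7 below, which determines both the ratio and the width $\rho$.

**Algorithm $\mathcal Q(f,B,\varepsilon,\kappa)$:**

1. Set $w:=e$, $\delta:=\varepsilon/5$ and
$$\rho:=\frac{6}{\sqrt\delta}\Big((M\ln M)^{1/3}+\tau\sqrt M\Big),\qquad\eta:=\frac{\delta\ln\rho}{2\rho},\qquad T:=\Big\lceil\frac{\ln M}{\delta\eta}\Big\rceil.$$
2. While fewer than $T$ answers are stored:
   - set $W:=e^Tw$, $v:=w+(\delta W/M)e$ and $p:=v/((1+\delta)W)$;
   - set $\hat x:=CBS_2(p,\kappa)$ and $y:=f(\hat x)$;
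   - (*wide step*) if $y_i>\rho\|y\|_p$ for some $i$, choose one such $i$ and set $w_i:=w_i+v_i$;
   - (*narrow step*) otherwise store $\hat x$, set $u:=y/\max\{p^Ty,\|y\|_p/2\}$, and set $w_m:=w_m\exp(\eta u_m)$ for all $m$.
3. Output the average $x$ of the stored answers.

Throughout, $p\in P$ and $p_m\ge\delta/(2M)$. Also $\rho^2\ge36/\delta$ and $\rho\ge M^{1/3}$.

### 4.1 Analysis of algorithm $\mathcal Q$

Lemma 2 bounds the quadratic mean of the loads by $c_2\lambda^*$. For their arithmetic mean, the excess over $\lambda^*$ is only half as large.

**Lemma 7.** *Let $y=f(\hat x)$ for an answer $\hat x$ of $CBS_2(p,\kappa)$, and let $z$ be the load vector of an exact minimizer for $p$. Then*

$$p^Ty\le R_2\lambda^*\qquad\text{and}\qquad\|y-z\|_p\le\tau\|y\|_p.$$

*Proof.* Let $r\in[1,\kappa]$ and $a\in\mathbb R$. We have $r(a-\frac12)^2\ge\sqrt\kappa(a-\frac12)-\kappa/(4r)$ and $r+\kappa/r\le\kappa+1$. Hence

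$$ra(a-1)=r\big(a-\tfrac12\big)^2-\frac r4\ \ge\ \sqrt\kappa\big(a-\tfrac12\big)-\frac{\kappa+1}4=\sqrt\kappa\,(a-R_2).$$

Take $r=r_m$ and $a=y_m/\lambda^*$, and sum with weights $p_m$. The left side is nonpositive by Lemma 1, which proves the first claim.

For the second, apply (2) to the exact minimizer and then use Lemma 2:

$$\|y-z\|_p^2\le\|y\|_p^2-\|z\|_p^2\le(1-c_2^{-2})\|y\|_p^2=\tau^2\|y\|_p^2.\qquad∎$$

As in [6], we track $W$ and the energy $E(v)=\min_{x\in B}\sum_mv_mf_m(x)^2$. No coordinate of $v$ ever decreases, so neither does $E(v)$.

**Lemma 8.** *A narrow step increases $\ln W$ by at most $(1+\delta)^2\eta$. A wide step at index $i$ increases $\ln W$ by at most $2p_i$ and increases $\ln E(v)$ by at least $p_i\rho^2/9$.*

*Proof.* In a narrow step, $p^Tu\le1$, $\|u\|_p\le2$ and $0\le u_m\le2\rho$. Thus $\eta u_m\le\delta\ln\rho$, and

$$\exp(\eta u_m)\le1+\eta u_m+\tfrac12\rho^\delta\eta^2u_m^2.$$

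Since $w\le(1+\delta)Wp$, the relative increase of $W$ is at most $(1+\delta)\eta(1+2\eta\rho^\delta)$. Moreover $2\eta\rho^\delta=\delta\rho^{\delta-1}\ln\rho\le\delta$, because $\ln\rho\le\sqrt\rho$. This proves the first claim.

In a wide step, $W$ increases by $v_i\le2p_iW$. With $z$ as in Lemma 7,

$$z_i\ge y_i-\frac{\tau\|y\|_p}{\sqrt{p_i}}\ge\Big(\rho-\tau\sqrt{2M/\delta}\Big)\|y\|_p\ge\frac\rho2\|z\|_p.$$

The next vector $v'$ satisfies $v'\ge v$ and $v_i'\ge2v_i$. By (2), for every $x\in B$,

$$\sum_mv'_mf_m(x)^2\ge E(v)+v_i(f_i(x)-z_i)^2+v_if_i(x)^2\ge E(v)+\tfrac12v_iz_i^2.$$

Therefore

$$\frac{E(v')}{E(v)}\ge1+\frac{p_iz_i^2}{2\|z\|_p^2}\ge1+\frac{p_i\rho^2}8.$$

Finally, $p_iy_i^2\le\|y\|_p^2$ implies $p_i\rho^2\le1$, and $\ln(1+a/8)\ge a/9$ for $a\in[0,1]$. ∎

**Theorem 9.** *For $\varepsilon\in(0,1]$, algorithm $\mathcal Q$ delivers $x$ with $\lambda(x)\le(1+\varepsilon)R_2\lambda^*$. It makes*

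$$O\Big(\varepsilon^{-5/2}\big((M\ln M)^{1/3}+\tau\sqrt M\big)\Big)$$

*calls to $CBS_2(p,\kappa)$, with an absolute implied constant.*

*Proof.* Put $L=\ln M+(1+\delta)^2\eta T=O(\delta^{-1}\ln M)$. At any moment, let $A$ be the sum of the prices $p_i$ over the wide steps made so far.

Initially $E(v)\ge(1+\delta)(\lambda^*)^2$, and at all times $E(v)\le(1+\delta)W(\lambda^*)^2$. Lemma 8 therefore gives

$$A\rho^2/9\le\ln W\le L+2A.$$

As $\rho^2\ge36/\delta$, we obtain $A\le18L/\rho^2$ and $\ln W\le(1+\delta)L$.

Each wide step adds at least $\delta/(2M)$ to $A$. The number of wide steps is thus at most $36ML/(\delta\rho^2)=O(\delta^{-1}(M\ln M)^{1/3})$. The number of narrow steps is $T\le1+6\rho/\delta^2$, since $\rho\ge M^{1/3}$. This proves the bound on the calls.

At the end, summing over the narrow steps, $\eta\sum u_m\le\ln w_m\le(1+\delta)L$. Hence

$$\frac1T\sum u_m\le(1+\delta)\big(\delta+(1+\delta)^2\big)\le1+5\delta=1+\varepsilon.$$

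Lemmas 2 and 7 give $\max\{p^Ty,\|y\|_p/2\}\le R_2\lambda^*$. So $y\le R_2\lambda^*u$ in every narrow step, and convexity of $f$ completes the proof. ∎

### 4.2 Lower bound on the ratio

**Theorem 10.** *For all $M\ge2$ and $\kappa\ge1$ there are a linear instance and a solver $CBS_2(p,\kappa)$ such that every convex combination $x$ of answers has $\lambda(x)\ge R_2\lambda^*$.*

*Proof.* Put $a=(1+\kappa^{-1/2})/2$ and $b=(1+\kappa^{1/2})/2$. Then

$$b=\sqrt\kappa\,a,\qquad b-1=\sqrt\kappa\,(1-a),\qquad a+b=2R_2.$$

Let $B=\operatorname{conv}\{(1,1),(b,a),(a,b)\}$, $f_1=x_1$, $f_2=x_2$, and $f_m=0$ for $m>2$. Then $\lambda^*=1$.

If $p_1\le p_2$, the solver takes $r_1=1$ and $r_2=\kappa$, and returns $(b,a)$. Half the gradient of the perturbed objective at this point is $d=(p_1b,\kappa p_2a)=b\,(p_1,\sqrt\kappa\,p_2)$. We have

$$d^T\big((1,1)-(b,a)\big)=b(b-1)(p_2-p_1)\ge0,$$

$$d^T\big((a,b)-(b,a)\big)=b(b-a)(\sqrt\kappa\,p_2-p_1)\ge0.$$

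The objective is convex, so the answer is valid. If $p_1>p_2$, the solver symmetrically returns $(a,b)$. Every convex combination of answers has $x_1+x_2=2R_2$. ∎

### 4.3 Lower bound on the number of iterations

A least-squares objective rewards averaging, so an exact minimizer tends to mix many vertices of $B$. We show that a small perturbation can cancel this reward for every price vector.

In the instance below, each vertex but one overloads a constraint at a hidden random position. Hiding the relevant constraint at random is a familiar device; see, for example, [4]. For the term $\tau\sqrt M$, each of these vertices also carries a Hadamard codeword, which lets the solver single it out by tilting the prices.

**Theorem 11.** *Let $M\ge4$, $N\ge1$ and $\kappa\ge1$. For every randomized coordination algorithm making at most $N$ calls, there are an instance and a solver $CBS_2(p,\kappa)$ such that, with probability at least $2/3$, the output satisfies*

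$$\lambda(x)\ge\frac{\sqrt M}{204}\max\Big\{\frac\tau N,\frac1{N^{3/2}}\Big\}\lambda^*.$$

*Here $B$ is a simplex and each $f_m$ is the Euclidean norm of a linear map. The solver is a fixed function of $p$ and may disclose $r$.*

*Proof.* Let $n$ be the largest power of two with $n\le M$, and set $f_m=0$ for $m>n$.

*The instances.* We choose an integer $K$, a height $h$ and vectors $\sigma^1,\dots,\sigma^K\in[1,2]^n$ in two ways, one for each term of the maximum.

- **(a)** Let $K=n$, $h=\tau\sqrt n/4$ and $\alpha=\min\{\sqrt\kappa,2\}$. Note that $\alpha-1\ge\tau$. Obtain the $\sigma^s$ from the rows of an $n\times n$ Hadamard matrix by replacing $+1$ with $1$ and $-1$ with $\alpha$. We may assume $\tau>0$ and $12N\le n$, since otherwise $\tau\sqrt M/(204N)<1$. Any two of the vectors then differ in exactly $n/2$ coordinates.
- **(b)** Let $K=12N$, $h=\sqrt{n/(16N)}$ and $\sigma^s=(1+s/K)e$.

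In both cases let $\sigma^0=3e$ and $B=\{(x_0,\dots,x_K)\ge0\mid\sum_sx_s=1\}$. Choose $\ell(1),\dots,\ell(K)$ independently and uniformly from $\{1,\dots,n\}$. For $m\le n$ define

$$g_m(x)=\sum_{s=0}^Kx_s\sigma^s_m,\qquad f_m(x)=\Big(g_m(x)^2+h^2\sum_{s\ge1:\ \ell(s)=m}x_s^2\Big)^{1/2}.$$

We have $g_m\ge1$ on $B$, and vertex $0$ has value $3$. Hence $1\le\lambda^*\le3$.

*The solver.* Given $p$, let $C$ consist of the $n/4$ cheapest indices in $\{1,\dots,n\}$, and let $\pi=\max_{m\in C}p_m$. All ties are broken by index. Every $J\subseteq\{1,\dots,n\}$ satisfies

$$\sum_{m\in J}p_m\ge(|J|-n/4)\,\pi.\tag{4}$$

The solver *inspects* the vertices $1,\dots,K$ in nondecreasing order of $\sum_{m\le n}p_m\sigma^s_m$. It stops at the first vertex $j$ with $\ell(j)\in C$. If there is none, it returns an exact minimizer, and we call this a *failure*.

Otherwise, let $I$ be the set of vertices inspected in this call, and let $F$ be the face of $B$ that they span. For $x\in F$ and $m\le n$ put

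$$r_m(x)=\frac{\alpha^2}{\sigma^j_m\,g_m(x)}\ \text{ in case (a)},\qquad r_m(x)=1\ \text{ in case (b)}.$$

Put $r_m=1$ for $m>n$. In case (a), both $\sigma^j_m$ and $g_m(x)$ lie in $[1,\alpha]$, so $1\le r_m(x)\le\alpha^2\le\kappa$. Define

$$D_s(x)=\sum_{m\le n}r_m(x)\,p_m\,g_m(x)\,\sigma^s_m+h^2r_{\ell(s)}(x)\,p_{\ell(s)}\,x_s,\tag{5}$$

omitting the last term for $s=0$. This is half the partial derivative in $x_s$ of $\sum_m r_mp_mf_m^2$, with $r$ held fixed at $r(x)$.

Consider the continuous map that sends $x\in F$ to the Euclidean projection of $x-(D_s(x))_{s\in I}$ onto $F$. By Brouwer's theorem it has a fixed point $\hat x$. This is the usual existence argument for variational inequalities [8], and it gives

$$D_s(\hat x)\ge\sum_{i\in I}\hat x_iD_i(\hat x)\qquad\text{for all }s\in I.\tag{6}$$

The solver returns such a point with $r=r(\hat x)$. It selects the point by a fixed rule that depends only on $p$ and the values $\ell(s)$ for $s\in I$.

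*The answer is valid.* It suffices to show $D_s(\hat x)\ge D_j(\hat x)$ for every $s\notin I$. Then (6) holds for all vertices of $B$, which is the optimality condition for the convex function $\sum_mr_m(\hat x)p_mf_m^2$.

Fix $s\notin I$, so that $\hat x_s=0$. Since $p_{\ell(j)}\le\pi$, equation (5) gives

$$D_s(\hat x)-D_j(\hat x)\ge\Delta-h^2r_{\ell(j)}(\hat x)\,\pi,\qquad\Delta=\sum_{m\le n}r_m(\hat x)\,p_m\,g_m(\hat x)\,(\sigma^s_m-\sigma^j_m).$$

In case (a) we need $\Delta\ge\alpha^2h^2\pi$. Here $r_mg_m=\alpha^2/\sigma^j_m$, whatever the point $\hat x$ is. If $s=0$, then $\sigma^0-\sigma^j\ge e$, and (4) gives $\Delta\ge3n\pi/4\ge\alpha^2h^2\pi$.

If $s\ge1$, let $U$ be the total price of the coordinates with $(\sigma^j_m,\sigma^s_m)=(1,\alpha)$. Let $V$ be the total price of those with $(\sigma^j_m,\sigma^s_m)=(\alpha,1)$. Because $s$ comes after $j$ in the order, $U\ge V$. By (4), $U+V\ge n\pi/4$, and so $U\ge n\pi/8$. Using $\alpha\le2$, we get

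$$\Delta=(\alpha-1)(\alpha^2U-\alpha V)\ge\alpha(\alpha-1)^2U\ge\frac{\alpha\tau^2n\pi}8\ge\alpha^2h^2\pi.$$

In case (b) we need $\Delta\ge h^2\pi$. The order of inspection is $1,\dots,K$, so $\sigma^s-\sigma^j\ge e/K$. By (4), $\Delta\ge3n\pi/(4K)=h^2\pi$.

*Few vertices are inspected.* Fix the random choices of the algorithm. Everything it has seen is determined by the values $\ell(s)$ of the vertices inspected so far. This includes the answers, the vectors $r$, and $f$ on the convex hull of the answers.

Hence, when a vertex $s$ is inspected for the first time, $\ell(s)$ is uniform conditional on the past. With probability $1/4$ it lies in the current set $C$, and the inspections of that call end. Each call therefore inspects at most $4$ new vertices in expectation.

By Markov's inequality, with probability at least $2/3$ fewer than $12N\le K$ vertices are ever inspected. In that event no failure occurs, and the output is supported on the inspected vertices. Some $s\ge1$ then has $x_s\ge1/(12N)$, and

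$$\lambda(x)\ge f_{\ell(s)}(x)\ge\frac h{12N}\ge\frac{h}{36N}\,\lambda^*.$$

The factor $h/(36N)$ equals $\tau\sqrt n/(144N)$ in case (a) and $\sqrt n/(144N^{3/2})$ in case (b). Since $n>M/2$ and $144\sqrt2<204$, this is the claimed bound. Averaging over $\ell$ and the random choices of the algorithm yields one fixed $\ell$ for which it holds with probability at least $2/3$. ∎

Theorems 9 and 11 together give the following.

**Corollary 12.** *Fix $\varepsilon\in(0,1]$ and an upper bound on $\kappa$. The least number of calls to $CBS_2(p,\kappa)$ with which a coordination algorithm guarantees the ratio $(1+\varepsilon)R_2$, with probability at least $1/2$, is*

$$\Omega\big(M^{1/3}+\tau\sqrt M\big)\qquad\text{and}\qquad O\big((M\ln M)^{1/3}+\tau\sqrt M\big).$$

*In particular, it is $\Theta(\tau\sqrt M)$ whenever $\tau\ge M^{-1/6}(\ln M)^{1/3}$.*

## 5. Conclusion and open problems

With a certified block solver, the packing problem can be approximated strictly better than the ratio $c>1$ guaranteed for one call. The exact limits for coordination algorithms are $c-(c-1)/M$ for the usual block problem and $(c+1)/2$ for least squares. In the second case a weaker solver also costs iterations, and we have determined that cost for fixed accuracy and bounded $\kappa$, up to a factor $(\ln M)^{1/3}$.

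Three questions remain. First, we have not determined the optimal dependence of the number of calls on $\varepsilon$. Second, the proof of Theorem 11 uses the inequalities $x_s\ge0$, so it does not cover unconstrained $\ell_\infty$ regression, where affine combinations of answers are feasible. Third, our solvers use one perturbation for the whole of $B$. We do not know the best ratio achievable with polynomially many calls when $B$ is a product of blocks that perturb the prices separately.

## References

[1] D. Adil, S. Jiang and R. Kyng, Acceleration meets inverse maintenance: faster $\ell_\infty$-regression, arXiv:2409.20030.

[2] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis and C. Dan, Bilu–Linial stability, certified algorithms and the independent set problem, arXiv:1810.08414.

[3] D. Blankenburg, Resource sharing revisited: local weak duality and optimal convergence, ESA 2022, LIPIcs 244, 20:1–20:14.

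[4] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, COLT 2021, arXiv:2105.01778.

[5] H. H. Chin, A. Mądry, G. L. Miller and R. Peng, Runtime guarantees for regression problems, ITCS 2013.

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, STOC 2011.

[7] A. Ene and A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, arXiv:1902.06391.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[9] M. D. Grigoriadis and L. G. Khachiyan, Coordination complexity of parallel price-directive decomposition, *Mathematics of Operations Research*, 21 (1996), 321–340.

[10] K. Jansen and H. Zhang, Approximation algorithms for general packing problems with modified logarithmic potential function, IFIP TCS 2002.

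[11] K. Makarychev and Y. Makarychev, Certified algorithms: worst-case analysis and beyond, ITCS 2020.

[12] D. Müller, K. Radke and J. Vygen, Faster min–max resource sharing in theory and practice, *Mathematical Programming Computation*, 3 (2011), 1–35.

[13] J. W. Tukey, Approximate weights, *Annals of Mathematical Statistics*, 19 (1948), 91–92.

[14] J. Villavicencio and M. D. Grigoriadis, Approximate Lagrangian decomposition with a modified Karmarkar logarithmic potential, *Network Optimization*, Lecture Notes in Economics and Mathematical Systems 450, Springer (1997), 471–485.

[15] H. Zhang, Solving packing problem with weaker block solvers, IFIP TCS 2004.
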